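\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Local linear smooth backfitting beyond the oracle regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As a projection of the data, the local linear smooth backfitting estimator remains well defined when the number $d$ of covariates is almost as large as the sample size $n$. We determine the limit law of an additive component for all $d\le n^{1-\delta}$, for weakly dependent covariates and without sparsity. With bandwidth $h$, the effect of the other covariates is described by one scalar equation in $\gamma=d/(nh)$. For $\gamma\to0$ we recover the oracle property. For $\gamma$ of order one the oracle bias survives, but the kernel is replaced by an explicit new kernel and the noise level is inflated. For $\gamma\to\infty$ the estimator overrides its bandwidth. Its equivalent kernel becomes that of a cubic smoothing spline with bandwidth $d/(2\sqrt2\,n)$, and its variance at $x$ is asymptotically $3\sigma^2/(d\,p_1(x))$, whatever the sample size, the bandwidth and the kernel.
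\end{abstract}

\section{Introduction}

This paper concerns the additive model
\begin{equation}\label{model}
Y_i=m_0+m_1(X_{i1})+\dots+m_d(X_{id})+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with i.i.d.\ observations, covariates in $[0,1]^d$ and errors of variance $\sigma^2$. The dimension $d=d_n$ may be almost as large as $n$. The target is one component, say $m_1$, at an interior point $x$.

For fixed $d$, the local linear smooth backfitting estimator $\hat m_1$ of Mammen, Linton and Nielsen \cite{MLN} has the oracle property. Let $\kappa$ be the kernel, $\mu_l=\int u^l\kappa(u)\,du$, $h$ the bandwidth and $p_1$ the density of $X_{i1}$. Up to a norming constant, the asymptotic bias is $\frac12h^2\mu_2m_1''(x)$ and the asymptotic variance is $\sigma^2\|\kappa\|_2^2/(nhp_1(x))$, as if the other components were known. Hiabu, Mammen and Meyer \cite{HMM} derive this by writing the estimator as an orthogonal projection of the data. They observe that their expansion does not involve $d$. Moreover, on a cube their finite sample conditions for existence and uniqueness limit $d$ only by asking that the design matrix have full rank. So the estimator is still defined when the nominal number of parameters, of order $d/h$, is far larger than $n$. We ask what it does there.

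The answer is that $\hat m_1(x)$ is asymptotically normal around its conditional mean, with variance
\begin{equation}\label{vn}
v_n=\frac{\Omega\,\sigma^2\,\|K_\tau\|_2^2}{nh\,p_1(x)} .
\end{equation}
The number $\tau\in(0,1)$, the kernel $K_\tau$ and the factor $\Omega\ge1$ are defined in \eqref{J} and \eqref{fix}. They depend only on $\kappa$ and on $\gamma=d/(nh)$. Neither the marginal laws of the other covariates nor the dependence between the covariates enters. There are three regimes.
\begin{itemize}
\item If $\gamma\to0$, then $K_\tau\to\kappa$ and $\Omega\to1$. This is the oracle regime.
\item If $\gamma$ is of order one, which means $d\asymp n^{4/5}$ for the usual bandwidth, the estimator is no longer equivalent to the oracle estimator. Its asymptotic bias is nevertheless exactly the oracle bias.
\item If $\gamma\to\infty$, then $\Omega\to4$, the effective bandwidth is of order $d/n$, and $v_n\sim3\sigma^2/(d\,p_1(x))$. Adding covariates now lowers the variance.
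\end{itemize}

Our starting point is that the semi-norm of \cite{HMM} contains a roughness penalty. It is introduced in Section \ref{sec:def}. In Section \ref{sec:exist} we show that it is comparable to a cubic spline penalty. In Section \ref{sec:asymp} we state and prove the limit theorem. Fitting the other components leaves only a fraction $\tau$ of the degrees of freedom, and this multiplies the relative weight of the penalty on the first component by $1/\tau$.

Earlier work on additive models of growing dimension either keeps the number of parameters below $n$ or assumes sparsity. Wahl \cite{Wahl} proves oracle risk bounds for series estimators of total dimension at most of order $n/(\log n)^4$. Jirak, Meister and Rohde \cite{JMR} prove asymptotic equivalence for slowly growing $d$, and Ferrere, Gamboa and Loubes \cite{FGL} obtain minimax rates. Under sparsity, debiased estimators are studied in \cite{GMW} and, for smooth backfitting, in \cite{LPMP}. We know of no earlier limit law for smooth backfitting without sparsity when $d/h$ is of order $n$ or larger.

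Several of our tools come from elsewhere. Integrating local polynomial fits gives a symmetric smoother \cite{HC}, smooth backfitting is classical backfitting with this smoother \cite{HY}, and backfitting with symmetric smoothers is penalized least squares \cite{BHT}. Equivalent kernels for splines are due to Silverman \cite{Sil}. Equations like \eqref{fix} are familiar from ridge regression \cite{DW,HMRT,CM}, and we derive ours by the resolvent method of \cite{SB,BZ}. Corrections for degrees of freedom in inference on one linear coefficient appear in \cite{CJN,BeZ}. That many features act as a regularizer is known from \cite{BLLT}, and the limit $\Omega\to4$ agrees with the prediction of \cite{Mal} for interpolation with eigenvalues decaying like $j^{-4}$. These results do not apply directly here. Our penalty is random and degenerate, the features are dependent, and the target is the value of one component at one point.

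We treat interior points and homoscedastic errors, and for fixed $d$ our assumptions are stronger than those of \cite{HMM}. The variance formula and asymptotic normality need no assumption on the functions $m_k$. For the bias we assume that their total curvature is bounded, unless the first covariate is independent of the others. When $\gamma\to\infty$ we only bound the bias.

\section{Local linear smoothing with many covariates}\label{sec:def}

We use the following condition on the kernel throughout.
\begin{enumerate}
\item[(A1)] $\kappa$ is a symmetric Lipschitz density on $\R$ with support $[-1,1]$, positive on $(-1,1)$.
\end{enumerate}
Put $\kappa_h=h^{-1}\kappa(\cdot/h)$. The boundary corrected kernel is $k_h(x,y)=\kappa_h(y-x)/\int_0^1\kappa_h(y-v)\,dv$. Let $\cV$ be the space of families of lines
\[
\theta(x;y)=f(x)+f^{(1)}(x)(y-x),\qquad f,f^{(1)}\in L_2[0,1].
\]
The estimator minimizes
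\[
S=\frac1n\sum_{i=1}^n\int_{[0,1]^d}\Big\{Y_i-f_0-\sum_{k=1}^d\theta_k(x_k;X_{ik})\Big\}^2\prod_{k=1}^dk_h(x_k,X_{ik})\,dx
\]
over $f_0\in\R$ and $\theta_1,\dots,\theta_d\in\cV$, and $\hat m_k(x)=\hat\theta_k(x;x)$. The criterion $S$ is the squared distance in the semi-norm of \cite{HMM}.

Fix $y$ and draw $x$ from the density $k_h(\cdot,y)$. Let $A\theta(y)$ be the mean of $\theta(x;y)$, let $C_y(\theta,\theta')$ be the covariance of $\theta(x;y)$ and $\theta'(x;y)$, and put $V_y(\theta)=C_y(\theta,\theta)$. For $u,v\in\R^n$ write $\ip uv_n=u^\top v/n$ and $\|u\|_n^2=\ip uu_n$. Inside these brackets a function of the $k$-th covariate stands for the vector of its values at $X_{1k},\dots,X_{nk}$. Under the product kernel the variables $x_1,\dots,x_d$ are independent. Hence
\begin{equation}\label{pen}
S=\Big\|Y-f_0-\sum_kA\theta_k\Big\|_n^2+\sum_kD_k^n(\theta_k),\qquad
D_k^n(\theta,\theta')=\frac1n\sum_iC_{X_{ik}}(\theta,\theta').
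\end{equation}
Here and below, a bilinear form with one argument denotes the quadratic form. We impose the norming $\ip{A\theta_k}1_n=0$. The norming in \cite{HMM} gives the same estimator up to an additive constant in each component.

Let $\mathcal J$ be $\{2,\dots,d\}$ or $\{1,\dots,d\}$. For $z\ge1$ define the symmetric matrix $W(z)$ by
\begin{equation}\label{W}
\ip y{W(z)y}_n=\min_{c,\,(\theta_k)}\Big\{z^{-1}\Big\|y-c-\sum_{k\in\mathcal J}A\theta_k\Big\|_n^2+\sum_{k\in\mathcal J}D_k^n(\theta_k)\Big\}.
\end{equation}
The residual vector of this fit is $zW(z)y$. Put $W=W(1)$. Then $0\preceq W\preceq I$ and $W1=0$. Since $z^{-1}\|u\|_n^2=\min_v\{\|v\|_n^2/(z-1)+\|u-v\|_n^2\}$ for $z>1$, we have
\begin{equation}\label{Wz}
W(z)=W\{I+(z-1)W\}^{-1}.
\end{equation}

We now define the quantities in \eqref{vn}. Let $\hat\kappa$ be the Fourier transform of $\kappa$. For $0<t\le1$ put
\[
s(\omega)=\hat\kappa(\omega)^2+\hat\kappa'(\omega)^2/\mu_2,\qquad g_t(\omega)=\frac t{1-(1-t)s(\omega)},
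\]
and
\begin{equation}\label{J}
\hat K_t=\hat\kappa\,g_t,\qquad J_l(t)=\frac1{2\pi}\int_\R(sg_t)^l\,d\omega\quad(l=1,2).
\end{equation}
With $\gamma=d/(nh)$, define $\tau$ and $\Omega$ by
\begin{equation}\label{fix}
\tau+\gamma J_1(\tau)=1,\qquad \Omega=\frac1{1-\gamma J_2(\tau)} .
\end{equation}

The number $s(\omega)$ is the squared norm of the projection of $u\mapsto e^{i\omega u}$ onto the affine functions in $L_2(\kappa)$. Thus $0\le s(\omega)<1$ for $\omega\ne0$. Furthermore, $s$ is integrable, vanishes at infinity, and satisfies
\begin{equation}\label{s4}
s(\omega)=1-c_\kappa\omega^4+O(\omega^6),\qquad c_\kappa=(\mu_4-\mu_2^2)/4>0 .
\end{equation}
In particular, $K_t$ has the same integral and the same second moment as $\kappa$. Also $g_t\asymp t/(t+\min(\omega^4,1))$. Uniformly in $0<t\le1$ this gives
\begin{equation}\label{orders}
J_1(t)\asymp\|K_t\|_2^2\asymp t^{1/4},\qquad tJ_1'(t)=J_1(t)-J_2(t)\asymp t^{1/4}.
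\end{equation}
So \eqref{fix} has a unique solution $\tau\in(0,1)$, and
\begin{equation}\label{b}
\tau\asymp(h/b)^4,\qquad\Omega\asymp1,\qquad\|K_\tau\|_2^2/h\asymp1/b,\qquad\text{where }b=\max(h,d/n).
\end{equation}
We call $b$ the effective bandwidth. Note also that $g_t/g_{t'}$ lies between $1$ and $t/t'$.

\section{Existence and uniqueness of the estimator, structure of the penalty}\label{sec:exist}

The law of the observations and the functions $m_k$ may depend on $n$. The constants in our assumptions may not.
\begin{enumerate}
\item[(A2)] $X_i$ has a density on $[0,1]^d$. The conditional density $p_k(y\mid x_{-k})$ of each coordinate given the others lies in $[C^{-1},C]$ and is Lipschitz in $y$ with constant $C$.
\item[(A3)] For some $\delta_0\in(0,1/4]$ we have $n^{-1/2+\delta_0}\le h\le n^{-\delta_0}$ and $2\le d\le n^{1-\delta_0}$.
\end{enumerate}
The marginal densities $p_k$ inherit the bounds in (A2). All statements are for large $n$. The constants hidden in $\lesssim$ and $\asymp$ depend only on the constants in the assumptions and, once it is fixed, on the point $x$. Put $\Lambda=\log n$ and $\delta_n=\{\Lambda/(nh)\}^{1/2}$, and define
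\[
D(\theta)=\int_0^1V_y(\theta)\,dy,\qquad D_k(\theta)=\int_0^1V_y(\theta)p_k(y)\,dy,\qquad
N_\lambda(\theta)^2=\|A\theta\|_2^2+(\lambda/h)^4D(\theta).
\]
For a line $L$ put $|L|_x^2=L(x)^2+h^2L'(x)^2$. For $F$ in the Sobolev space $H^2[0,1]$, let $TF(x;y)=F(x)+F'(x)(y-x)$ be its family of tangents, and put
\[
Q(\theta,F)=h^4\|F''\|_2^2+\int_0^1|\theta(x;\cdot)-TF(x;\cdot)|_x^2\,dx .
\]

\begin{lemma}\label{lem:spline}
Assume (A1). For $\theta\in\cV$ we have $D(\theta)\asymp\inf_FQ(\theta,F)$ and $h\int|\partial_yV_y(\theta)|\,dy\lesssim D(\theta)$. For $h\le\lambda\le1$,
\begin{equation}\label{sob}
\lambda\|A\theta\|_\infty^2+\|f\|_2^2+\lambda^2\|f^{(1)}\|_2^2\lesssim N_\lambda(\theta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $k_h\lesssim h^{-1}$, $|\partial_yk_h|\lesssim h^{-2}$ and
\begin{equation}\label{Vy}
V_y(\theta)=\frac12\iint k_h(x,y)k_h(x',y)\{\theta(x;y)-\theta(x';y)\}^2\,dx\,dx' .
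\end{equation}
Compare each line $\theta(x;\cdot)$, $|x-y|\le h$, with the tangent of $F$ at $y$. Taylor's formula gives
\begin{equation}\label{q}
|A\theta(y)-F(y)|^2+V_y(\theta)+h|\partial_yV_y(\theta)|
\lesssim\frac1h\int_{|x-y|\le h}\big\{|\theta(x;\cdot)-TF(x;\cdot)|_x^2+h^4F''(x)^2\big\}\,dx .
\end{equation}
The right side has integral $\lesssim Q(\theta,F)$ and supremum at most $Q(\theta,F)/h$.

Next we construct $F$ with $Q(\theta,F)\lesssim D(\theta)$. Divide $[0,1]$ into equal intervals $I_a$ of length between $h/8$ and $h/4$. Let $L_a$ be the average of the lines $\theta(x;\cdot)$ over $x\in I_a$. If $y\in I_a$ and $x,x'\in I_a\cup I_{a+1}$, both kernels in \eqref{Vy} are $\gtrsim h^{-1}$. Integration over $y$ and Jensen's inequality give
\[
\sum_a\int_{I_a\cup I_{a+1}}|\theta(x;\cdot)-L_a|_x^2\,dx\lesssim D(\theta),
\quad\text{hence}\quad\sum_a\int_{I_{a+1}}|L_{a+1}-L_a|_x^2\,dx\lesssim D(\theta).
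\]
Take a smooth partition of unity $(\chi_a)$ with $\chi_a$ supported in $I_{a-1}\cup I_a\cup I_{a+1}$ and $|\chi_a^{(j)}|\lesssim h^{-j}$. Put $F=\sum_a\chi_aL_a$. On $I_a$ we have $F-L_a=\chi_{a-1}(L_{a-1}-L_a)+\chi_{a+1}(L_{a+1}-L_a)$. So $Q(\theta,F)\lesssim D(\theta)$, which proves the first two claims.

For this $F$, \eqref{q} gives
\begin{equation}\label{F}
\|F\|_2^2+\lambda^4\|F''\|_2^2\lesssim N_\lambda(\theta)^2 .
\end{equation}
By the Sobolev inequalities on intervals of length about $\lambda$, the left side dominates $\lambda\|F\|_\infty^2+\lambda^2\|F'\|_2^2$. Now \eqref{sob} follows from \eqref{q} and $Q(\theta,F)\lesssim(h/\lambda)^4N_\lambda(\theta)^2$.
\end{proof}

Thus $(\cV,N_\lambda)$ is a separable Hilbert space on which $\theta\mapsto A\theta(y)$ has squared norm $\lesssim1/\lambda$.

Let $\mathcal E$ be the event that the matrix with rows $(1,X_i^\top)$ has rank $d+1$ and that
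\[
\Big|\frac1n\#\{i:X_{ik}\in I\}-\int_Ip_k\Big|\le C_0h\delta_n
\]
for all $k$ and all intervals $I$ of length at most $h$. For $C_0$ large, $P(\mathcal E)\to1$ by Bernstein's inequality on a grid of mesh $1/n$.

\begin{lemma}\label{lem:exist}
Assume (A1)--(A3). On $\mathcal E$,
\begin{equation}\label{Dn}
|D_k^n(\theta,\theta')-D_k(\theta,\theta')|\lesssim\delta_nD(\theta)^{1/2}D(\theta')^{1/2}
\end{equation}
for all $k,\theta,\theta'$. On $\mathcal E$ the minimum in \eqref{W} is attained, and the estimator exists and is unique.
\end{lemma}

\begin{proof}
Integrate by parts on each interval $I_a$. This bounds $|D_k^n(\theta)-D_k(\theta)|$ by a multiple of $\delta_n\int(V_y+h|\partial_yV_y|)\,dy\lesssim\delta_nD(\theta)$. Polarization gives \eqref{Dn}. By Lemma \ref{lem:spline}, $D_k^n$ is therefore coercive modulo the two-dimensional space of families that consist of a single line. So the minima are attained. Two minimizers of \eqref{pen} differ by affine functions whose sum vanishes at all $X_i$. The rank condition and the norming force these functions to vanish.
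\end{proof}

The next three statements concern one covariate at a time. They are proved in Appendix \ref{app:A}. The first constructs an approximate Green's function for a fit in which the penalty has weight $1/t$.

\begin{proposition}\label{prop:green}
Assume (A1). Let $h^4\le t\le1$, $\lambda=ht^{-1/4}$ and $r=\min(x,1-x)\ge2h$. Let $\nu$ be the point mass at $x$ or the measure with density $\kappa_h(\cdot-x)$. There are $\theta^\nu\in\cV$ and a function $e\ge0$ on $\R$ with the following properties.
\begin{enumerate}
\item[(i)] $A\theta^\nu(y)^2+V_y(\theta^\nu)/t\lesssim e(y)$ on $[0,1]$, and $\int_\R(1+|y-x|^2/\lambda^2)e(y)\,dy\lesssim1/\lambda$.
\item[(ii)] For bounded Lipschitz functions $a,p$ and all $\theta\in\cV$,
\[
\Big|\int_0^1\Big\{aA\theta^\nu A\theta+\frac ptC_y(\theta^\nu,\theta)\Big\}dy-p(x)\!\int\! A\theta\,d\nu\Big|
\lesssim\Big(\frac{\lambda^{1/2}}r+\frac{|a(x)-p(x)|}{\lambda^{1/2}}\Big)N_\lambda(\theta).
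\]
\item[(iii)] For the point mass, $A\theta^\nu(x)=J_1(t)/h$. For the other choice of $\nu$,
\[
t\kappa_h(y-x)+(1-t)A\theta^\nu(y)=h^{-1}K_t((y-x)/h),\qquad h\le y\le1-h,
\]
and for all other $y\in\R$ the square of the right side is at most $e(y)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:trace}
Assume (A1)--(A3) and let $h^4\le t\le1$. The trace of the form $\int(A\theta)^2p_k$ with respect to the squared norm $\int(A\theta)^2p_k+D_k(\theta)/t$ is $\lesssim t^{1/4}/h$, and it equals $J_1(t)/h+O(\Lambda)$.
\end{proposition}

Fix $\alpha\in(0,1/2)$. Write $\|\cdot\|_{C^\alpha}$ for the sum of the supremum norm and the H\"older semi-norm of order $\alpha$. For a twice differentiable function $m$ put $\theta^m(x;y)=Tm(x;y)+\frac12h^2\mu_2m''(x)$.

\begin{lemma}\label{lem:smooth}
Assume (A1)--(A3) and let $\|m''\|_{C^\alpha}\le1$. Then $|m-A\theta^m|\lesssim h^2$ on $[0,1]$ and $|m-A\theta^m|\lesssim h^{2+\alpha}$ on $[h,1-h]$. On $\mathcal E$, for $h\le\lambda\le1$ and $\theta\in\cV$,
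\begin{equation}\label{sm1}
|D_k^n(\theta^m,\theta)|\lesssim(\lambda^{\alpha/3}+\delta_n)\,h^4\lambda^{-2}N_\lambda(\theta).
\end{equation}
On $\mathcal E$, for fixed $x\in(0,1)$ and $t,\lambda,\theta^\nu$ as in Proposition \ref{prop:green},
\begin{equation}\label{sm2}
|D_k^n(\theta^m,\theta^\nu)|\lesssim t\lambda^2(\lambda^\alpha+\delta_n\lambda^{-1/2}).
\end{equation}
\end{lemma}

\section{Asymptotic properties of the estimator}\label{sec:asymp}

Write $\X=(X_1,\dots,X_n)$ for the design, $X_{i,-k}$ for $X_i$ without its $k$-th coordinate, and $\bar m_1=n^{-1}\sum_im_1(X_{i1})$. We add the following assumptions. The last one is used only for the bias.
\begin{enumerate}
\item[(A4)] $\Var G(X_i)\le C\sum_k\E\Var(G(X_i)\mid X_{i,-k})$ for all square integrable $G$.
\item[(A5)] $\E[\varepsilon_i\mid X_i]=0$, $\E[\varepsilon_i^2\mid X_i]=\sigma^2>0$ and $\E[\varepsilon_i^4\mid X_i]\le C$.
\item[(A6)] $\sum_k\Var G_k(X_{ik})\le C\Var\sum_kG_k(X_{ik})$ for all square integrable $G_k$. Furthermore, with $M_k=\|m_k''\|_{C^\alpha}$, one of the following holds:
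\begin{enumerate}
\item[(a)] $\sum_kM_k^2\le C$;
\item[(b)] $\max_kM_k\le C$, and $X_{i1}$ is independent of $X_{i,-1}$.
\end{enumerate}
\end{enumerate}

\begin{remark}
Condition (A4) is the Efron--Stein inequality up to a constant. It holds for independent covariates and under Dobrushin's uniqueness condition \cite{Wu}. Under (A2) it also holds for independent blocks of bounded size. The first part of (A6) is a population version of the positive gap between the additive subspaces used in \cite{HMM}. Under (A2) it holds for every Markov random field on a graph of bounded degree. To see this, put $\psi_k=\{G_k(X_{ik})-\int G_k\}/p_k(X_{ik}\mid X_{i,-k})$. Then $\E[\psi_k\mid X_{i,-k}]=0$. So $\psi_k$ and $\psi_l$ are uncorrelated unless $k,l$ are equal or adjacent, and the covariance of $\sum_kG_k$ and $\sum_k\psi_k$ is $\sum_k\|G_k-\int G_k\|_2^2$. Now apply the Cauchy--Schwarz inequality. Case (a) is a bounded signal-to-noise normalization of the nonlinear part of the model. In both cases all $d$ components may be nonzero.
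\end{remark}

\begin{theorem}\label{thm}
Assume (A1)--(A5) and fix $x\in(0,1)$. With $v_n$ as in \eqref{vn},
\[
\frac{\Var(\hat m_1(x)\mid\X)}{v_n}\xrightarrow{P}1,\qquad
\frac{\hat m_1(x)-\E[\hat m_1(x)\mid\X]}{\sqrt{v_n}}\xrightarrow{d}N(0,1).
\]
If (A6) holds as well, then
\[
\E[\hat m_1(x)\mid\X]=m_1(x)-\bar m_1+\tfrac12h^2\mu_2m_1''(x)+o_P(b^2).
\]
\end{theorem}

No convergence of $\gamma$ is required. By \eqref{b}, $v_n\asymp1/(nb)$. So under (A6) the estimator is consistent in the whole range (A3). The first corollary describes the regime with many more parameters than observations.

\begin{corollary}\label{cor:super}
Assume (A1)--(A5) and $d/(nh)\to\infty$. Then $\Omega\to4$ and
\[
\sqrt{d\,p_1(x)}\,\big(\hat m_1(x)-\E[\hat m_1(x)\mid\X]\big)\xrightarrow{d}N(0,3\sigma^2).
\]
With $b_0=d/(2\sqrt2\,n)$, the rescaled kernel $(b_0/h)K_\tau(b_0u/h)$ converges in $L_2$ to Silverman's kernel $\frac12e^{-|u|/\sqrt2}\sin(|u|/\sqrt2+\pi/4)$.
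\end{corollary}

The second corollary gives a feasible standard error. It covers the critical case $h\asymp n^{-1/5}$, $d\asymp n^{4/5}$. Let $\hat e=Y-\hat f_0-\sum_kA\hat\theta_k$ be the residual vector and $\hat p_1$ the kernel estimator of $p_1$.

\begin{corollary}\label{cor:ci}
Assume (A1)--(A6) and $nb^5=O(1)$. Then
\[
\frac{\hat m_1(x)-m_1(x)+\bar m_1-\frac12h^2\mu_2m_1''(x)}{\sqrt{\hat v_n}}\xrightarrow{d}N(0,1),
\qquad\hat v_n=\frac{\|\hat e\|_n^2}{\tau^2}\,\frac{\|K_\tau\|_2^2}{nh\,\hat p_1(x)} .
\]
\end{corollary}

By Proposition \ref{prop:W} below, the factor $\|\hat e\|_n^2/\tau^2$ is asymptotically equivalent to the generalized cross-validation score of the fit. The third corollary measures the distance to the local linear estimator $\widetilde m_1$ computed from the oracle data $m_1(X_{i1})+\varepsilon_i$.

\begin{corollary}\label{cor:oracle}
Assume (A1)--(A5). Then
\[
\frac{\Var(\hat m_1(x)-\widetilde m_1(x)\mid\X)}{\Var(\widetilde m_1(x)\mid\X)}
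=\frac{(\Omega-1)\|K_\tau\|_2^2+\|K_\tau-\kappa\|_2^2}{\|\kappa\|_2^2}+o_P(1).
\]
The leading term tends to zero if and only if $d/(nh)\to0$.
\end{corollary}

We turn to the proofs. For the variance, the other covariates matter only through the following proposition. It is proved in Appendix \ref{app:B}. For matrices and operators, $\|\cdot\|$ is the operator norm.

\begin{proposition}\label{prop:W}
Assume (A1)--(A4). For both choices of $\mathcal J$,
\[
\|W\|=O_P(\tau\Lambda^4),\qquad\frac1n\sum_i|W_{ii}-\tau|=o_P(\tau),\qquad
\frac1n\sum_i|(W^2)_{ii}-\Omega\tau^2|=o_P(\tau^2).
\]
\end{proposition}

From now on $\mathcal J=\{2,\dots,d\}$ unless stated otherwise. Put $U_i=X_{i1}$ and $Z=(X_{i,-1})_{i\le n}$. Then $W$ is a function of $Z$, and the $U_i$ are independent given $Z$. For a matrix $M$ and a function $\psi$ put
\[
a_M(y)=\frac1n\sum_iM_{ii}\,p_1(y\mid X_{i,-1}),\qquad\bar\psi_i=\E[\psi(U_i)\mid Z].
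\]

\begin{lemma}\label{lem:bil}
Assume (A2). Let $M$ be a symmetric matrix and let $\psi,\phi$ be functions on $[0,1]$ with values in separable Hilbert spaces. All three may depend on $Z$. The statistic $H=n^{-1}\sum_{i,l}M_{il}\psi(U_i)\otimes\phi(U_l)$ satisfies
\begin{gather*}
\E[H\mid Z]=\int a_M\,\psi\otimes\phi+\frac1n\sum_{i\ne l}M_{il}\bar\psi_i\otimes\bar\phi_l,\\
\E\big[\|H-\E[H\mid Z]\|_{HS}^2\mid Z\big]\lesssim n^{-1}\|M\|^2\|\psi\|_2^2\|\phi\|_\infty^2 .
\end{gather*}
For real $\psi,\phi$, the last term in the first line is $\lesssim\|M\|\|\psi\|_1\|\phi\|_1$ in absolute value.
\end{lemma}

\begin{proof}
The first identity follows from conditional independence. Let $M^0$ be $M$ with its diagonal removed, so that $\|M^0\|\le2\|M\|$. The last claim follows from $|\bar\psi_i|\lesssim\|\psi\|_1$. The diagonal part of $H$ is a sum of independent terms and obeys the variance bound. Put $\tilde\psi_i=\psi(U_i)-\bar\psi_i$, and similarly for $\phi$. The rest of $H-\E[H\mid Z]$ is
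\[
\frac1n\sum_i\tilde\psi_i\otimes(M^0\bar\phi)_i+\frac1n\sum_l(M^0\bar\psi)_l\otimes\tilde\phi_l
+\frac1n\sum_{i\ne l}M_{il}\tilde\psi_i\otimes\tilde\phi_l .
\]
The first two sums have independent centred terms. In the third, terms that belong to different unordered pairs are orthogonal, and $\sum_{i,l}M_{il}^2\le n\|M\|^2$. So each sum obeys the bound.
\end{proof}

Let $\ip wv_n$ be the local linear fit at $x$ to data $(U_i,v_i)$, and write $p=p_1(x)$. The usual formula for the weights gives
\begin{equation}\label{w}
w_i=\kappa_h(U_i-x)\{c_0+c_1(U_i-x)/h\},\qquad|c_0-1/p|+|c_1|=O_P(h+\delta_n).
\end{equation}
By (A3), $\|w-\kappa_h(\cdot-x)/p\|_n=o_P(1)$. Define
\[
B(\theta,\theta')=\ip{A\theta}{WA\theta'}_n+D_1^n(\theta,\theta'),\qquad
L(\theta)=\ip w{(I-W)A\theta}_n-\ip1{A\theta}_n .
\]
Both vanish when $\theta$ is constant. Minimizing \eqref{pen} over the other components first, we get
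\begin{equation}\label{normal}
B(\hat\theta_1,\theta)=\ip Y{WA\theta}_n\qquad\text{for all }\theta\in\cV .
\end{equation}
Minimizing $S$ over $\theta_1$ with the other components fixed shows that $\hat\theta_1$ is the local linear fit to the partial residuals $A\hat\theta_1+W(Y-A\hat\theta_1)$. This fixes its continuous version. With the norming it gives
\begin{equation}\label{point}
\hat m_1(x)=\ip w{WY}_n+L(\hat\theta_1).
\end{equation}

The next lemma represents $L$ in terms of $B$. Put $t=a_W(x)/a_I(x)\le1$. This is a function of $Z$, and $t/\tau\to1$ in probability by Proposition \ref{prop:W}. In particular $ht^{-1/4}\asymp b$ with probability tending to one, and we work on this event. Take $\theta^\nu$ from Proposition \ref{prop:green} with this $t$ and with $d\nu=\kappa_h(y-x)\,dy$. Put
\[
\theta^\circ=\frac{1-t}{tp}\,\theta^\nu,\qquad K=t\kappa_h(\cdot-x)+(1-t)A\theta^\nu .
\]
Proposition \ref{prop:green}(i) and \eqref{sob} give
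\begin{equation}\label{K}
\|K\|_1\lesssim1,\qquad\|K\|_2^2+\|K\|_\infty\lesssim1/b,\qquad\int|y-x|^2K(y)^2dy\lesssim b .
\end{equation}
The same bounds hold for $A\theta^\nu$.

\begin{lemma}\label{lem:rep}
Assume (A1)--(A4). With probability tending to one there is $\theta^e\in\cV$, depending only on $\X$, such that
\[
L=B(\theta^\circ+\theta^e,\cdot),\qquad N_b(\theta^e)=O_P(\Lambda^4/\tau).
\]
Consequently $\hat m_1(x)=\ip\ell Y_n$, where
\begin{equation}\label{ell}
\ell=W(w+A\theta^\circ+A\theta^e),\qquad\|\ell-WK/(tp)\|_n=O_P(\Lambda^8).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(y)$ represent $\theta\mapsto A\theta(y)$ in $(\cV,N_b)$, so that $\|\phi\|_\infty^2\lesssim1/b$. Apply Lemma \ref{lem:bil} with $\psi=\phi$. Uniformly in $\theta$, the form $\ip{A\theta}{MA\theta}_n$ differs from its conditional mean by $O_P(\|M\|n^{-1/2}b^{-1})N_b(\theta)^2$. Here $n^{-1/2}b^{-1}\le n^{-\delta_0}$. For $M=I$ we obtain $\|A\theta\|_n\le O_P(1)N_b(\theta)$. For $M=W$, the conditional mean is at least
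\[
\frac1n\sum_iW_{ii}\Var(A\theta(U_i)\mid Z)\gtrsim\frac{\tr W}n\,\Big\|A\theta-\int A\theta\Big\|_2^2,
\]
because $W\succeq0$. By Proposition \ref{prop:W} and \eqref{Dn}, with probability tending to one,
\begin{equation}\label{coer}
B(\theta)\gtrsim\tau N_b(\theta)^2\qquad\text{whenever }\textstyle\int A\theta=0 .
\end{equation}

For a real function $\psi$, Lemma \ref{lem:bil} gives, uniformly in $\theta$,
\begin{equation}\label{bil}
\Big|\ip\psi{MA\theta}_n-\int a_M\psi A\theta\Big|\le O_P(1)\|M\|\big\{\|\psi\|_1+(nb)^{-1/2}\|\psi\|_2\big\}N_b(\theta).
\end{equation}
For $\psi=\kappa_h(\cdot-x)$ and for $\psi=A\theta^\nu$, the term in braces is bounded. Write $\approx$ between two linear functionals of $\theta$ if their difference has norm $O_P(\Lambda^4)$ on $(\cV,N_b)$. The functions $a_I$ and $a_W/t$ are bounded and Lipschitz, with constants $O_P(1)$. Their common value at $x$ is $p+O_P(n^{-1/2})$. By \eqref{w}, \eqref{bil} and \eqref{sob},
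\[
L(\theta)\approx\frac1p\int(a_I-a_W)A\theta\,d\nu\approx(1-t)\int A\theta\,d\nu .
\]
By \eqref{Dn}, replacing $D_1^n$ by $D_1$ in $B(\theta^\circ,\cdot)$ causes an error of norm $\lesssim\delta_nb^{-1/2}=o(1)$. So \eqref{bil} and Proposition \ref{prop:green}(ii) give
\[
B(\theta^\circ,\theta)\approx\frac{1-t}p\int\Big\{\frac{a_W}tA\theta^\nu A\theta+\frac{p_1}tC_y(\theta^\nu,\theta)\Big\}dy\approx(1-t)\int A\theta\,d\nu .
\]
Thus $L-B(\theta^\circ,\cdot)$ has norm $O_P(\Lambda^4)$. It vanishes on constants. By \eqref{coer} and the Riesz representation theorem it equals $B(\theta^e,\cdot)$ with $N_b(\theta^e)=O_P(\Lambda^4/\tau)$.

Equations \eqref{normal} and \eqref{point} now give the formula for $\ell$. Finally,
\[
\ell-WK/(tp)=W\{w-\kappa_h(\cdot-x)/p+A\theta^e\},
\]
and $\|W\|=O_P(\tau\Lambda^4)$.
\end{proof}

The last lemma bounds the part of the signal that the fit leaves in the residuals.

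\begin{lemma}\label{lem:signal}
Assume (A1)--(A4) and (A6), and put $\bar M^2=\sum_kM_k^2$. There is $\delta>0$ such that, for both choices of $\mathcal J$,
\[
\Big\|W\sum_{k\in\mathcal J}m_k\Big\|_n=O_P(\tau b^2\bar Mn^{-\delta}).
\]
\end{lemma}

\begin{proof}
Put $r_k=m_k-A\theta^{m_k}$. Lemma \ref{lem:smooth} and (A4) give $\Var\sum_kr_k(X_{ik})\lesssim\bar M^2h^{4+2\alpha}$. Since $W1=0$, we get $\|W\sum_kr_k\|_n=O_P(\tau\Lambda^4\bar Mh^{2+\alpha})$. It remains to treat $y=\sum_kA\theta^{m_k}$.

Fit $y$ by \eqref{W} with $z=1/\tau$. Let $u$ be the residual vector. Let $\Delta_k$ be $\theta^{m_k}$ minus the $k$-th fitted component, shifted by a constant so that $\E A\Delta_k(X_{ik})=0$, the expectation being over a new observation. Then $u=c+\sum_kA\Delta_k$ for some $c$. The normal equations give
\begin{equation}\label{energy}
R:=\tau\|u\|_n^2+\sum_kD_k^n(\Delta_k)=\sum_kD_k^n(\theta^{m_k},\Delta_k).
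\end{equation}

We use the following result \cite[Theorem 3.1]{RV}. For i.i.d.\ vectors with $\|\Phi_i\|^2\le C d$ and $\|\E\Phi_i\otimes\Phi_i\|\le C$, the expected operator norm of $n^{-1}\sum_i\Phi_i\otimes\Phi_i-\E\Phi_1\otimes\Phi_1$ is $\lesssim\zeta:=(d\Lambda/n)^{1/2}$, provided that $\zeta$ is small. The bound does not depend on the dimension, so it holds in separable Hilbert spaces. Consider tuples $(c,(\theta_k))$ with $\int A\theta_k\,p_k=0$ and squared norm $c^2+\sum_kN_1(\theta_k)^2$. Let $\Phi_i$ represent the functional $c+\sum_kA\theta_k(X_{ik})$. The hypotheses hold by \eqref{sob} and (A4). Together with the first part of (A6), the result gives
\[
\sum_k\|A\Delta_k\|_2^2\le O_P(1)\Big\{\|u\|_n^2+\zeta h^{-4}\sum_kD(\Delta_k)\Big\}.
\]
Take $\lambda=\max(b,\zeta^{1/4})$. Then $(h/\lambda)^4\sum_kN_\lambda(\Delta_k)^2\le O_P(1)R$. By \eqref{energy}, \eqref{sm1} and the Cauchy--Schwarz inequality,
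\[
R^{1/2}=O_P\big(\bar Mh^2(\lambda^{\alpha/3}+\delta_n)\big).
\]
By \eqref{Wz}, $\|Wy\|_n\le(1+\|W\|/\tau)\|\tau u\|_n\le O_P(\Lambda^4)(\tau R)^{1/2}$. The claim follows because $\tau^{1/2}h^2\asymp\tau b^2$, while $\lambda$ and $\delta_n$ are bounded by negative powers of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Variance.} The conditional variance is $\sigma^2\|\ell\|_n^2/n$. Lemma \ref{lem:bil} with $M=W^2$ and $\psi=\phi=K$ gives
\[
\|WK\|_n^2=\int a_{W^2}K^2+O_P\big(\tau^2\Lambda^8(1+n^{-1/2}b^{-3/2})\big).
\]
The remainder is $o_P(\tau^2/b)$. By Proposition \ref{prop:W}, $\|a_{W^2}-\Omega\tau^2a_I\|_\infty=o_P(\tau^2)$. By \eqref{K} and Proposition \ref{prop:green}(iii), $\int a_IK^2=p\|K_t\|_2^2/h+o_P(1/b)$. Since $t/\tau\to1$ and $\Lambda^8=o(b^{-1/2})$, \eqref{ell} yields
\begin{equation}\label{norm}
\|\ell\|_n^2=\frac{\Omega\|K_\tau\|_2^2}{hp}\,(1+o_P(1)).
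\end{equation}

\emph{Normality.} The vector $\bar K=(\bar K_i)$ has bounded entries. So $\ell$ differs from $W(K-\bar K)/(tp)$ by a vector of Euclidean norm $O_P(\sqrt n\,\Lambda^8)$. Each row of $W$ has Euclidean norm at most $\|W\|$. By Hoeffding's inequality given $Z$, the entries of $W(K-\bar K)/(tp)$ are uniformly $O_P(\Lambda^5/b)$. The Euclidean norm of $\ell$ is of order $(n/b)^{1/2}$. Hence $\max_i\ell_i^2/\sum_i\ell_i^2\to0$ in probability. Lyapunov's theorem, applied given $\X$, proves the claim.

\emph{Bias due to the other components.} Put $v=W\sum_{k\ge2}m_k$. This is a function of $Z$, and $\ip v1_n=0$. The contribution of $m_0,m_2,\dots,m_d$ to the conditional mean is
\[
\ip{w+A\theta^\circ+A\theta^e}v_n .
\]
For a function $\psi$ with values in a Hilbert space, $n^{-1}\sum_iv_i\psi(U_i)$ has conditional mean $n^{-1}\sum_iv_i\bar\psi_i$ and conditional variance $\lesssim\|v\|_n^2\|\psi\|_2^2/n$. In case (b) of (A6) the mean is zero. We apply this to the two functions that make up $w$ in \eqref{w}, to $A\theta^\nu$, and to the function $\phi$ from the proof of Lemma \ref{lem:rep}. In each case $\|\bar\psi_i\|\lesssim1$. Using $\tau h^{-1/2}\lesssim b^{-1/2}$, we find that the contribution is
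\[
O_P(\Lambda^4/\tau)\,\{\chi+(nb)^{-1/2}\}\,\|v\|_n,
\]
where $\chi=1$ in case (a) and $\chi=0$ in case (b). In both cases $\bar M\{\chi+(nb)^{-1/2}\}$ is bounded, because $d\le nb$. By Lemma \ref{lem:signal} the contribution is $o_P(b^2)$.

\emph{Bias due to $m_1$.} Put $\theta^*=\theta^{m_1}$ and $r_1=m_1-A\theta^*$. From \eqref{ell} and $L(\theta^*)=B(\theta^\circ+\theta^e,\theta^*)$ we get the identity
\[
\ip\ell{m_1}_n=\ip w{A\theta^*}_n-\ip1{A\theta^*}_n+\ip\ell{r_1}_n-D_1^n(\theta^*,\theta^\circ)-D_1^n(\theta^*,\theta^e).
\]
The weights $w$ reproduce affine functions. By \eqref{w}, Taylor's formula and Lemma \ref{lem:smooth}, the first two terms add up to $m_1(x)-\bar m_1+\frac12h^2\mu_2m_1''(x)+o_P(h^2)$. For the third term, note that $\|r_1\|_2+\int|Kr_1|\lesssim h^{2+\alpha}$ by Lemma \ref{lem:smooth} and \eqref{K}. So \eqref{ell} and Lemma \ref{lem:bil} with $\psi=K$, $\phi=r_1$ and $M=W$ give
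\[
\ip\ell{r_1}_n=O_P\big(\Lambda^8h^{2+\alpha}+\Lambda^4h^2(nb)^{-1/2}\big)=o_P(h^2).
\]
By \eqref{sm2}, the fourth term is $O_P(b^2(b^\alpha+\delta_nb^{-1/2}))$. By \eqref{sm1} with $\lambda=b$, the fifth is $O_P(b^2\Lambda^4(b^{\alpha/3}+\delta_n))$. Both are $o_P(b^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:super}]
Here $\tau\to0$. Put $a=(\tau/c_\kappa)^{1/4}$ and substitute $\omega=av$. By \eqref{s4}, $sg_\tau$ and $\hat\kappa g_\tau$ converge to $(1+v^4)^{-1}$. This is the Fourier transform of Silverman's kernel. On $|\omega|\le1$ they are dominated by a multiple of the limit. The range $|\omega|>1$ contributes $O(\tau)=o(a)$ to $J_1$, $J_2$ and $\|K_\tau\|_2^2$. We have $\int(1+v^4)^{-1}dv=\pi/\sqrt2$ and $\int(1+v^4)^{-2}dv=3\pi/(4\sqrt2)$. Hence
\[
J_1(\tau)\sim\frac a{2\sqrt2},\qquad J_2(\tau)\sim\|K_\tau\|_2^2\sim\tfrac34J_1(\tau).
\]
By \eqref{fix}, $\gamma J_1(\tau)\to1$. So $\Omega\to4$, $h/a\sim b_0$ and $v_n\sim3\sigma^2/(\gamma nhp)=3\sigma^2/(dp)$. The convergence of the kernel follows from Plancherel's theorem.
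\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Take $\mathcal J=\{1,\dots,d\}$, so that $\hat e=WY$. Given $\X$, the variable $\|W\varepsilon\|_n^2$ has mean $\sigma^2\tr(W^2)/n$ and variance $\lesssim\|W\|^4/n$. Since $\bar M^2b^4\lesssim nb^5=O(1)$, Lemma \ref{lem:signal} gives $\|W(Y-\varepsilon)\|_n=o_P(\tau)$. Proposition \ref{prop:W} now gives $\|\hat e\|_n^2/\tau^2=\Omega\sigma^2+o_P(1)$. So $\hat v_n/v_n\to1$ in probability. Finally, $b^2=O(\sqrt{v_n})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
The ratio equals $\|\ell-w\|_n^2/\|w\|_n^2$. By \eqref{w}, $hp\|w\|_n^2=\|\kappa\|_2^2+o_P(1)$. By \eqref{ell} and Lemma \ref{lem:bil} with $\psi=\kappa_h(\cdot-x)$ and $\phi=K$, we have $hp\ip\ell w_n=\int K_\tau\kappa+o_P(1)$. Together with \eqref{norm} this proves the formula. If $\gamma\to0$, then $\tau\to1$ and $\Omega\to1$. Conversely, $1-g_\tau\ge(1-\tau)(1-s)$, and therefore $\|K_\tau-\kappa\|_2\gtrsim1-\tau\asymp\min(\gamma,1)$.
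\end{proof}

\appendix
\section{The univariate operators}\label{app:A}

\begin{proof}[Proof of Proposition \ref{prop:green}]
We first work on the whole line. Define $\bar A$, $\bar C_y$ and $\bar V_y$ with $\kappa_h(y-\cdot)$ in place of $k_h(\cdot,y)$. Give the families of lines with coefficients in $L_2(\R)$ the squared norm
\[
\int_\R\{(\bar A\theta)^2+\bar V_y(\theta)\}\,dy=\|f\|_2^2+h^2\mu_2\|f^{(1)}\|_2^2 .
\]
The adjoint $\bar A^*$ maps a function to its local least squares lines. In Fourier terms, $f$ and $hf^{(1)}$ are obtained by the multipliers $\hat\kappa(h\omega)$ and $-i\hat\kappa'(h\omega)/\mu_2$. The operator $\bar A\bar A^*$ has multiplier $s(h\omega)$.

Let $v$ be the result of applying the multiplier $g_t(h\omega)$ to $\nu$, and put $\theta^\nu=\bar A^*v$. Its coefficients are in $L_2$ because $\hat\kappa,\hat\kappa'\in L_2$. Since $\{I-(1-t)\bar A\bar A^*\}v=t\nu$, we have for all $\theta$
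\begin{equation}\label{line}
\int_\R\{\bar A\theta^\nu\bar A\theta+t^{-1}\bar C_y(\theta^\nu,\theta)\}\,dy=\int\bar A\theta\,d\nu .
\end{equation}
Put $e(y)=\bar A\theta^\nu(y)^2+\bar V_y(\theta^\nu)/t$.

To bound $e$, scale and translate so that $h=1$ and $x=0$. The function $\bar A\theta^\nu$ has Fourier transform $\hat\nu g_ts$. For $|u|\le1$, the function $y\mapsto\theta^\nu(y-u;y)-\bar A\theta^\nu(y)$ has transform $\hat\nu g_tq_u$, where
\[
q_u(\omega)=e^{-i\omega u}\{\hat\kappa(\omega)-iu\hat\kappa'(\omega)/\mu_2\}-s(\omega).
\]
Near zero, $|q_u|\lesssim\omega^2$ and $|q_u'|\lesssim|\omega|$. Everywhere, $s,s',q_u,q_u'$ are bounded by a multiple of the square integrable function $|\hat\kappa|+|\hat\kappa'|+|\hat\kappa''|$. Also $|\hat\nu|,|\hat\nu'|\le1$, and $|g_t'|\lesssim t^{-1/4}g_t$ by \eqref{s4}. Using $g_t\asymp t/(t+\min(\omega^4,1))$ and Plancherel's theorem, we get $\int e\lesssim t^{1/4}$ and $\int y^2e\lesssim t^{-1/4}$. This is the integral bound in (i).

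Now restrict $\theta^\nu$ to $[0,1]$. For $h\le y\le1-h$, the operations with and without a bar agree. This and $t+(1-t)sg_t=g_t$ give (iii). For all $y\in[0,1]$ we have $k_h(\cdot,y)\le2\kappa_h(y-\cdot)$. This gives the pointwise bound in (i).

For (ii), take $F$ as in \eqref{F} and extend it to $\R$ so that \eqref{F} remains true. Extend $\theta$ by $TF$ outside $[0,1]$. The bound \eqref{q} also holds on the line, so $\int_\R\{(\bar A\theta)^2+\bar V_y(\theta)/t\}\,dy\lesssim N_\lambda(\theta)^2$. Multiply \eqref{line} by $p(x)$ and compare with the integral in (ii). Points $y\notin[h,1-h]$ have $|y-x|\ge r/2$. By (i) and the Cauchy--Schwarz inequality, they contribute $\lesssim r^{-1}\lambda^{1/2}N_\lambda(\theta)$ to either integral. On $[h,1-h]$, replacing $a$ and $p$ by $p(x)$ costs $\lesssim\{\lambda^{1/2}+|a(x)-p(x)|\lambda^{-1/2}\}N_\lambda(\theta)$ in the same way.
\end{proof}

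\begin{proof}[Proof of Proposition \ref{prop:trace}]
Put $\lambda=ht^{-1/4}$. The trace equals $\int G(x)p_k(x)\,dx$, where $G(x)$ is the squared norm of $\theta\mapsto A\theta(x)$. By \eqref{sob}, $G\lesssim1/\lambda$. Suppose $r=\min(x,1-x)\ge2\lambda$, and let $\nu$ be the point mass at $x$. By Proposition \ref{prop:green}(ii) with $a=p=p_k$, the representer of this functional differs from $\theta^\nu/p_k(x)$ by $O(\lambda^{1/2}/r)$ in norm. Applying the functional to both gives $p_k(x)G(x)=J_1(t)/h+O(1/r)$. Integrate over $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
For $|x'-y|\le h$, Taylor's formula gives
\[
\theta^m(x';y)=m(y)-\tfrac12m''(y)\{(y-x')^2-h^2\mu_2\}+O(h^{2+\alpha}).
\]
This proves the bounds on $m-A\theta^m$ and shows that $D(\theta^m)\lesssim h^4$. By \eqref{Dn}, replacing $D_k^n$ by $D_k$ produces the terms with $\delta_n$ in \eqref{sm1} and \eqref{sm2}. Let $c_\theta(y)$ be the covariance of $(y-x')^2$ and $\theta(x';y)$ when $x'$ has density $k_h(\cdot,y)$. Then $|c_\theta(y)|\le h^2V_y(\theta)^{1/2}$ and
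\begin{equation}\label{ctheta}
D_k(\theta^m,\theta)=-\frac12\int p_km''c_\theta+O(h^{2+\alpha})\int V_y(\theta)^{1/2}dy .
\end{equation}
If $\psi$ is supported in $[h,1-h]$, then
\begin{equation}\label{fub}
\int\psi c_\theta=h^2\iint\kappa(u)(u^2-\mu_2)\{f(x')+huf^{(1)}(x')\}\psi(x'+hu)\,du\,dx' .
\end{equation}
The function $\kappa(u)(u^2-\mu_2)$ is orthogonal to $1$ and $u$. So \eqref{fub} is $\lesssim h^4(\|\psi''\|_\infty\|f\|_2+\|\psi'\|_\infty\|f^{(1)}\|_2)$ in absolute value.

Mollify $p_km''$ at scale $\lambda^{1/3}$ and cut it off near the boundary at the same scale. This gives $\psi$ with $\|p_km''-\psi\|_2\lesssim\lambda^{\alpha/3}$ and $\|\psi'\|_\infty+\|\psi''\|_\infty\lesssim\lambda^{-2/3}$. With \eqref{sob} we obtain
\[
|D_k(\theta^m,\theta)|\lesssim\lambda^{\alpha/3}h^2D(\theta)^{1/2}+h^4\lambda^{-5/3}N_\lambda(\theta),
\]
which implies \eqref{sm1}.

On the whole line, the coefficients of $\theta^\nu$ are integrable, since their Fourier transforms lie in $H^1(\R)$. The whole-line version of \eqref{fub} with $\psi=1$ shows that the whole-line version of $c_{\theta^\nu}$ has integral zero. We may therefore subtract the value of $p_km''$ at $x$ in \eqref{ctheta}. Since $x$ is a fixed interior point,
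\[
|D_k(\theta^m,\theta^\nu)|\lesssim h^2t^{1/2}\int_\R(|y-x|^\alpha+h^\alpha)e(y)^{1/2}dy\lesssim h^2t^{1/2}\lambda^\alpha .
\]
The last step uses Proposition \ref{prop:green}(i), the Cauchy--Schwarz inequality and $\alpha<1/2$. As $h^2t^{1/2}=t\lambda^2$, this proves \eqref{sm2}.
\end{proof}

\section{Proof of Proposition \ref{prop:W}}\label{app:B}

All sums over $k$ run over $\mathcal J$. Put $\eta=n^{-\delta_0/20}$ and $\rho=\tau\eta^5$, and let $1\le z\le2/\tau$. Note that $\delta_n=o(\eta)$ and $h^4=o(\rho)$.

\medskip\noindent\emph{Step 1. Reduction to ridge regression.}
Write $\|G\|_{(k)}^2=\int G^2p_k$. Let $\cV_k$ be $\cV$ with squared norm $D_k(\theta)+\rho\|A\theta\|_{(k)}^2$. Let $\phi_k(y)\in\cV_k$ represent the functional $\theta\mapsto A\theta(y)-\int A\theta\,p_k$. Put
\[
\Phi_i=(\phi_k(X_{ik}))_k\in\bigoplus_k\cV_k,\qquad\Sigma=\E\Phi_i\otimes\Phi_i,\qquad
\Gamma=\big(n^{-1}\ip{\Phi_i}{\Phi_l}\big)_{i,l},
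\]
and $\widetilde W=(z+\Gamma)^{-1}$. By \eqref{sob}, $d\le nb$ and (A4),
\begin{equation}\label{feat}
\|\phi_k\|_\infty^2\lesssim\frac1{\rho b},\qquad\|\Phi_i\|^2\lesssim\frac n\rho,\qquad\|\Sigma\|\lesssim\frac1\rho .
\end{equation}
The form $\ip y{\widetilde Wy}_n$ is the minimum of
\[
z^{-1}\Big\|y-\sum_k\Big(A\theta_k-\int A\theta_k\,p_k\Big)\Big\|_n^2+\sum_k\big\{D_k(\theta_k)+\rho\|A\theta_k\|_{(k)}^2\big\}.
\]
On $\mathcal E$, \eqref{Dn} therefore gives $W(z)\preceq(1+C\eta)\widetilde W$.

For a converse, diagonalize the form $(\rho/\eta)\|A\theta\|_{(k)}^2$ with respect to $D_k(\theta)+(\rho/\eta)\|A\theta\|_{(k)}^2$. By Proposition \ref{prop:trace} its trace is $\lesssim\eta/b$. So the eigenvectors with eigenvalue above $1/2$ span a space $\cV_k'$ of dimension $\lesssim\eta/b$. This space and its complement are orthogonal for $D_k$, and $\rho\|A\theta\|_{(k)}^2\le\eta D_k(\theta)$ on the complement. Let $\mathcal F\subset\R^n$ be spanned by $1$ and the vectors $A\theta_k$ with $\theta_k\in\cV_k'$. Then $\dim\mathcal F\lesssim\eta n$. Splitting each $\theta_k$ in \eqref{W} accordingly, we get on $\mathcal E$
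\[
\ip y{W(z)y}_n\ge(1-C\eta)\min_{u\in\mathcal F}\ip{y-u}{\widetilde W(y-u)}_n .
\]
The minimum is the form of $\widetilde W-\widetilde W^{1/2}\Pi\widetilde W^{1/2}$, where $\Pi$ is the projection onto $\widetilde W^{1/2}\mathcal F$. The subtracted matrix is positive semidefinite with trace $\lesssim\eta n\|\widetilde W\|$. Hence, on $\mathcal E$,
\begin{equation}\label{comp}
\|W(z)\|\lesssim\|\widetilde W\|,\qquad\frac1n\sum_i|W(z)_{ii}-\widetilde W_{ii}|\lesssim\eta\|\widetilde W\| .
\end{equation}

\medskip\noindent\emph{Step 2. The operator norm.}
We claim that
\begin{equation}\label{op}
P(\|\widetilde W\|>C\tau\Lambda^4)\le n^{-100}.
\end{equation}
Put $\beta=b/(C_1\Lambda)$ with $C_1$ large. If $\beta\le C_2h$ for a constant $C_2$, then $\tau\Lambda^4\gtrsim1$ and \eqref{op} follows from $\widetilde W\preceq I$. So suppose $\beta>C_2h$ with $C_2$ large. Then $b=d/n$.

Take $\lfloor1/\beta\rfloor$ disjoint cells of length $\beta$. In cell $a$ take two smooth nonnegative bumps $\chi_a,\chi_a^*$ of a fixed shape, with height one and width $\beta/5$. Place them at distance $\beta/5$ from each other and from the ends of the cell. We have $AT\chi_a=\chi_a+O(h^2/\beta^2)$, and $AT\chi_a$ vanishes at distance more than $h$ from the support of $\chi_a$. So there is $c_{ka}\asymp1$ for which $\theta_{ka}=T(\chi_a-c_{ka}\chi_a^*)$ satisfies $\int A\theta_{ka}\,p_k=0$. The function $A\theta_{ka}$ is bounded and supported in the cell, and its variance under the uniform law is $\gtrsim\beta$. The $\theta_{ka}$ are orthogonal in $\cV_k$, with squared norms $\lesssim(h/\beta)^4\beta$. By Bessel's inequality,
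\[
\Gamma\succeq c(\beta/h)^4\sum_kP_k,\qquad P_k=\frac1{n\beta}\sum_au_{ka}u_{ka}^\top,\qquad u_{ka}=(A\theta_{ka}(X_{ik}))_{i\le n}.
\]

Let $\E_k$ denote expectation given the columns of the design with index below $k$. Given these columns, the entries of column $k$ are independent with densities in $[C^{-1},C]$. So $\E_kP_k\succeq c(n\beta)^{-1}I$. For fixed $k$ the vectors $u_{ka}$ have disjoint supports. So $\|P_k\|$ is at most a multiple of the largest cell count divided by $n\beta$. Thus $\|P_k\|\lesssim n$ always, and $\|P_k\|\le C_3$ except with conditional probability at most $ne^{-cn\beta}$, where $n\beta\ge\sqrt n$. The matrix $P_k'=P_k1\{\|P_k\|\le C_3\}/C_3$ therefore satisfies
\[
\E_ke^{-P_k'}\preceq I-\tfrac12\E_kP_k'\preceq e^{-c/(n\beta)}I .
\]
Repeated use of the Golden--Thompson inequality, as in \cite{AW}, gives
\[
\E\tr\exp\Big(-\sum_kP_k'\Big)\le n\,e^{-c(d-1)/(n\beta)}\le n^{1-cC_1/2}.
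\]
For $C_1$ large, $\sum_kP_k'\succeq I$ with probability at least $1-n^{-100}$. On this event $\|\widetilde W\|\lesssim(h/\beta)^4\lesssim\tau\Lambda^4$. This proves \eqref{op} and, by \eqref{comp}, the first claim of the proposition.

\medskip\noindent\emph{Step 3. Concentration of the diagonal.}
Put $R=\{I+(nz)^{-1}\sum_l\Phi_l\otimes\Phi_l\}^{-1}$. Let $R_i$ be the same operator with the $i$-th term omitted. The Schur complement formula gives
\[
\widetilde W_{ii}=\frac1{z+\xi_i},\qquad\xi_i=\frac1n\ip{\Phi_i}{R_i\Phi_i}.
\]
Let $H$ be a deterministic symmetric operator with $\|H\|\le1$, and let $\pi_k$ be the projection onto $\cV_k$. As a function of $X_{ik}$, the form $\ip{\Phi_i}{H\Phi_i}$ is a constant plus $\ip{\phi_k}{H\phi_k}+2\ip{\phi_k}{H(\Phi_i-\phi_k)}$. By (A2), the conditional second moment operator of $\phi_k(X_{ik})$ has norm $\lesssim1/\rho$. So
\[
\E\Var(\ip{\Phi_i}{H\Phi_i}\mid X_{i,-k})\lesssim(\rho b)^{-2}+\rho^{-1}\E\big\{\|\pi_kH\Phi_i\|^2+\|\phi_k(X_{ik})\|^2\big\}.
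\]
By (A4), $\Var\ip{\Phi_i}{H\Phi_i}\lesssim d/(\rho b)^2$. We apply this given $R_i$. The conditional mean of $\xi_i$ is $n^{-1}\tr(\Sigma R_i)$. It changes by at most $2\|\Sigma\|/n$ when one observation is replaced, so its variance is $\lesssim1/(n\rho^2)$. Altogether $\Var\xi_i\lesssim1/(nb\rho^2)$.

Put $t=1/(z+\E\xi_1)\le1$. By \eqref{feat}, $t\gtrsim\rho$. Since $1/t=\E(1/\widetilde W_{11})$, \eqref{op} gives $t\lesssim\tau\Lambda^4$. From $|\widetilde W_{ii}-t|=t\widetilde W_{ii}|\xi_i-\E\xi_i|$ and \eqref{op} we get
\begin{equation}\label{diag}
\E|\widetilde W_{ii}-t|\lesssim\tau\Lambda^8\eta^{-5}(nb)^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4. The equation for $t$.}
By the Sherman--Morrison formula,
\[
I=R+\frac1n\sum_i\widetilde W_{ii}\,(R_i\Phi_i)\otimes\Phi_i .
\]
Multiply by $G=\Sigma(I+t\Sigma)^{-1}$, and take $n^{-1}\E\tr$. Replacing $R$ by $R_1$ costs at most $\|G\|/n$. Replacing $\widetilde W_{ii}$ by $t$ costs $\lesssim\rho^{-2}\E|\widetilde W_{11}-t|$ by \eqref{feat}. Since $G+t\Sigma G=\Sigma$, the right side becomes $n^{-1}\E\tr(\Sigma R_1)=\E\xi_1$. After multiplication by $t$,
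\begin{equation}\label{mp}
1-zt=\frac1n\tr\{t\Sigma(I+t\Sigma)^{-1}\}+O\big(\Lambda^{12}\eta^{-15}(nb)^{-1/2}\big).
\end{equation}
The remainder is $O(\eta)$, because $nb\ge\sqrt n$ and $\eta^{-16}\le n^{1/5}$.

Next we remove the dependence between the covariates. Let $\Sigma_0$ be the block diagonal part of $\Sigma$ and $\Sigma_1=\Sigma-\Sigma_0$. By (A2), $\bar\phi_k=\E[\phi_k(X_{ik})\mid X_{i,-k}]$ has squared norm $\lesssim1/\rho$. The $k$-th block row of $\Sigma_1$ is $\E\{\bar\phi_k\otimes(I-\pi_k)\Phi_i\}$. Its squared Hilbert--Schmidt norm is at most $\|\Sigma\|\,\E\|\bar\phi_k\|^2$. Hence $\|\Sigma_1\|_{HS}^2\lesssim d/\rho^2$. Expand the resolvent $(I+t\Sigma)^{-1}$ to second order around $(I+t\Sigma_0)^{-1}$. The first order term has trace zero, since the diagonal blocks of $\Sigma_1$ vanish. So replacing $\Sigma$ by $\Sigma_0$ in \eqref{mp} costs at most
\[
n^{-1}t^2\|\Sigma_1\|_{HS}^2\lesssim\Lambda^8\eta^{-10}d/n\lesssim\eta .
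\]

In each block, removing the centring is a perturbation of rank one. It changes the trace by at most one. The resulting trace is that of $\|A\theta\|_{(k)}^2$ with respect to $(1+\rho/t)\|A\theta\|_{(k)}^2+D_k(\theta)/t$. The upper bound in Proposition \ref{prop:trace} gives $1\lesssim zt+\gamma t^{1/4}$. Hence $t\gtrsim\tau$ and $\rho/t\lesssim\eta^5$. The expansion in that proposition now gives
\[
zt+\gamma J_1(t)=1+O(\eta).
\]
Let $t(z)$ solve $zt(z)+\gamma J_1(t(z))=1$, so that $t(1)=\tau$ and $t(z)\le\tau$. By \eqref{orders}, the derivative of $\log\{zt+\gamma J_1(t)\}$ with respect to $\log t$ is bounded away from zero. So $t=t(z)(1+O(\eta))$. With \eqref{comp}, \eqref{op} and \eqref{diag} we obtain
\begin{equation}\label{final}
\frac1n\sum_i|W(z)_{ii}-t(z)|=O_P(\tau\eta\Lambda^4).
\end{equation}
For $z=1$ this is the second claim.

\medskip\noindent\emph{Step 5. The diagonal of $W^2$.}
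Take $z=1+\eta^{1/2}/\tau$. By \eqref{Wz},
\[
\Big\|W^2-\frac{W-W(z)}{z-1}\Big\|\le(z-1)\|W\|^3=o_P(\tau^2).
\]
Apply \eqref{final} at $1$ and at $z$. It follows that
\[
\frac1n\sum_i\Big|(W^2)_{ii}-\frac{t(1)-t(z)}{z-1}\Big|=o_P(\tau^2).
\]
Implicit differentiation and \eqref{orders} give $-t'=t^2/\{1-\gamma J_2(t)\}$. On $[1,z]$ we have $t(\cdot)=\tau(1+O(\eta^{1/2}))$, by the stability argument of Step 4. So $-t'=\Omega\tau^2(1+o(1))$ uniformly on $[1,z]$. This proves the third claim. \qed

\begin{thebibliography}{99}\small
\bibitem{AW} Ahlswede, R., Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 569--579.
\bibitem{BZ} Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.
\bibitem{BLLT} Bartlett, P. L., Long, P. M., Lugosi, G., Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 30063--30070.
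\bibitem{BeZ} Bellec, P. C., Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28, 713--743.
\bibitem{BHT} Buja, A., Hastie, T., Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.
\bibitem{CJN} Cattaneo, M. D., Jansson, M., Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34, 277--301.
\bibitem{CM} Cheng, C., Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52, 2879--2912.
\bibitem{DW} Dobriban, E., Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 247--279.
\bibitem{FGL} Ferrere, B., Gamboa, F., Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\bibitem{GMW} Gregory, K., Mammen, E., Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49, 1514--1536.
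\bibitem{HMRT} Hastie, T., Montanari, A., Rosset, S., Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 949--986.
\bibitem{HMM} Hiabu, M., Mammen, E., Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.
\bibitem{HC} Huang, L.-S., Chen, J. (2008). Analysis of variance, coefficient of determination and $F$-test for local polynomial regression. \emph{Ann. Statist.} 36, 2085--2109.
\bibitem{HY} Huang, L.-S., Yu, C.-H. (2019). Classical backfitting for smooth-backfitting additive models. \emph{J. Comput. Graph. Statist.} 28, 386--400.
\bibitem{JMR} Jirak, M., Meister, A., Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\bibitem{LPMP} Lee, E. R., Park, S., Mammen, E., Park, B. U. (2024). Efficient functional Lasso kernel smoothing for high-dimensional additive regression. \emph{Ann. Statist.} 52, 1741--1773.
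\bibitem{Mal} Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., Nakkiran, P. (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. \emph{Adv. Neural Inf. Process. Syst.} 35.
\bibitem{MLN} Mammen, E., Linton, O., Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27, 1443--1490.
\bibitem{RV} Rudelson, M., Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54, Article 21.
\bibitem{Sil} Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12, 898--916.
\bibitem{SB} Silverstein, J. W., Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 175--192.
\bibitem{Wahl} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
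\bibitem{Wu} Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 1960--1989.
\end{thebibliography}
\end{document}
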